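# Exponent Schedules Can Beat Every Fixed Exponent for Small-Step PadamP on a Normalized Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

PadamP divides the momentum by the $p$-th power of the second moment and removes the radial part of the update. Li and Zhang observed that halving $p$ during training works well at a constant learning rate. We prove that changing $p$ can achieve what no small-step learning-rate schedule achieves. The setting is noiseless teacher–student regression with one normalized neuron, squared loss and Gaussian inputs in dimension $d$. For every $K$ and every small $\delta>0$, we construct an analytic activation, independent of $d$, whose loss has no spurious local minima. Using $p=1/2$ and then $p=0$ at one constant learning rate gives loss $o(1)$ in $O(d^{1+\delta}\log^2d)$ steps. Every fixed $p\in[0,1/2]$ stays near the maximal loss for $d^K$ steps, under every deterministic learning-rate schedule bounded by $d^{-1/2-\delta}$. More generally, among exponents bounded away from zero, any prescribed finite sequence can be made sufficient and, up to a tolerance, necessary for recovering the teacher. The results hold with probability tending to one. They assume batch size one, a delocalized teacher, unit initial norm, $0<\beta_1<\sqrt{\beta_2}<1$, and no stabilizer or weight decay.

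## 1 Introduction

Adam [2] divides the momentum by the square root of a second-moment estimate. Padam [3] replaces the square root by a power $p\in[0,1/2]$, which connects adaptive methods with momentum SGD. For scale-invariant weights, growth of the norm lowers the effective step size [5], and AdamP [4] limits this growth by projecting the update. PadamP, due to Li and Zhang [1], combines the power with the projection.

One experiment in [1] raises a question that convergence bounds do not answer. The learning rate is held constant, $p$ is halved in the middle of training, and the results improve. Related practices include switching from Adam to SGD [6] and gradually restricting Adam's adaptivity [7]. Recent work gives convergence guarantees with tunable adaptivity [8] and finds empirically that the exponent and the learning rate are coupled [9]. When the second moment is below one, lowering $p$ shortens the step. It is therefore natural to suspect that a well-chosen fixed exponent with a well-chosen learning-rate schedule can always do as well.

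We test this in the single-index model. There the sample complexity of online SGD is governed by the information exponent [13, 14]. Nonlinear transformations of the label can reduce that exponent [15]. Such transformations arise from batch reuse [16], other losses [17] and layer-wise updates [18]. Switching the loss between two phases has also been considered [19]. These works compare particular update rules. Our question requires one problem that defeats a continuum of optimizers, each with a free learning-rate schedule, although two of them solve it when used in turn. We know of no earlier result of this kind for Adam-type methods.

The proof builds on the fact that Adam's mean update need not be a multiple of the gradient. This appears in the counterexample of Reddi et al. [10] and in the Adam vector field of Dereich and Jentzen [11]; see also [12]. We also use the drift and martingale decomposition of the overlap from [13], the norm-growth identity of [4, 5], and the classical realization of Young measures by fast oscillation [20].

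Under Assumptions 1–3 below, the contributions are as follows.

(i) We separate switching from $p=1/2$ to $p=0$ from every fixed exponent by an arbitrarily large power of $d$. The problem is noiseless and well specified. The reverse switch also fails on it.

(ii) We prove a strict hierarchy among exponents bounded away from zero. For every $L$ there is a problem on which $L-1$ halvings recover the teacher, while every schedule with fewer than $L$ distinct exponents fails for $d^K$ steps.

(iii) We prove two tools for these results. A density lemma shows that the mean update can have an essentially arbitrary sign pattern as a function of $p$. An averaging lemma controls the coordinate-wise algorithm, with both moving averages, over any polynomial horizon.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$. Powers and quotients of vectors are taken coordinate-wise. For $\theta\ne0$ we write $r=\|\theta\|$, $u=\theta/r$ and $\Pi_u=I-uu^\top$. The moving-average weights are
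$$a_j=(1-\beta_1)\beta_1^j,\qquad b_j=(1-\beta_2)\beta_2^j,\qquad j\ge0 .$$
Asymptotic notation refers to $d\to\infty$ unless stated otherwise. Constants may depend on the activation and on the fixed parameters, but not on the schedules.

### 2.2 Normalized Neuron and Population Loss

**Normalized neuron.** Let $w\in\mathbb R^d$ be a unit vector, called the teacher, and let $x\sim N(0,I_d)$. Put $z=\langle u,x\rangle$ and $z^*=\langle w,x\rangle$. The loss on one sample is $\frac12(\sigma(z)-\sigma(z^*))^2$. Its gradient in $\theta$ is
$$r^{-1}\psi(z,z^*)\,\Pi_ux,\qquad \psi(z,z^*)=(\sigma(z)-\sigma(z^*))\,\sigma'(z).$$
We call $\sigma$ *admissible* if it is even, nonconstant, real-analytic and bounded, and each of its derivatives is bounded.

**Population loss.** Let $\rho=\langle u,w\rangle$ be the *overlap*, and let $\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. The population loss and minus its derivative in $\rho$ are
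$$f(\theta)=\sum_{k\ge1}\sigma_k^2(1-\rho^k),\qquad h_0(\rho)=\sum_{k\ge1}k\sigma_k^2\rho^{k-1}=\mathbb E[\sigma'(z)\sigma'(z^*)].$$
For admissible $\sigma$, the loss is strictly decreasing in $|\rho|$. Its only local minima are at $u=\pm w$, where it vanishes. If $|\rho|\le\varepsilon$, then $f\ge(1-\varepsilon^2)\max f$.

## 3 PadamP with an Exponent Schedule

### 3.1 Algorithm

We use Algorithm 2 of [1], which has no stabilizer in the denominator, and let the exponent depend on time. Every gradient is orthogonal to $\theta$, so the projection test of [1] always passes.

> **Algorithm 1.** Set $m_0=v_0=0$. For $t=1,\dots,T$, let $g_t$ be the gradient at $\theta_t$ on the sample $x_t$, and compute:
>
> 1. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 2. $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$.
> 3. $\theta_{t+1}=\theta_t-\eta_t\,\Pi_{u_t}\big(\hat m_t/\hat v_t^{\,p_t}\big)$.

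The value $p=1/2$ gives AdamP, and $p=0$ gives projected momentum SGD. The buffers are not reset when $p_t$ changes. We set $0/0=0$.

**Motivation.** On average, the overlap moves with a speed that depends on $p$ and $\rho$. The learning rate scales this speed, whereas the exponent can change its sign. We build several intervals of overlap, called *gates*, each of which can be crossed only with certain exponents. To do so we add small, steep, asymmetric oscillations to the activation. They barely change the population loss. Their slopes cancel in the mean gradient, but not after division by $\hat v^{\,p}$.

### 3.2 Assumptions and Convergence Analysis

**Assumption 1.** The coefficients satisfy $0<\beta_1<\sqrt{\beta_2}<1$ and do not depend on $d$.

**Assumption 2.** Each step uses one fresh sample. The teacher satisfies $\|w\|_\infty\le d^{-1/2}\log d$. The initial point $\theta_1$ is uniform on the unit sphere and independent of the samples.

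**Assumption 3.** The sequences $p_t\in[0,1/2]$ and $\eta_t\in(0,d^{-1/2-\delta}]$ are deterministic, where $\delta\in(0,1/4)$ is fixed. They need not be monotone and may depend on $d$, $\sigma$ and $w$.

Assumption 1 includes the default pair $(0.9,0.999)$. A uniformly random teacher satisfies Assumption 2 with probability tending to one. The bound in Assumption 3 is just below $d^{-1/2}$, the scale at which a single step turns the initial weights by a constant angle.

Given exponents $\pi_1,\dots,\pi_L$ and a tolerance $\varepsilon$, define subsets of $[0,1/2]$ by
$$U_1=\{p:|p-\pi_1|<\varepsilon\},\qquad U_j=\{p:|p-\pi_j|<\varepsilon\ \text{ or }\ p<\varepsilon\}\quad(j\ge2).$$
A schedule $(p_t)_{t\le T}$ *follows* $(\pi_1,\dots,\pi_L)$ if there are times $t_1\le\dots\le t_L\le T$ with $p_{t_j}\in U_j$ for all $j$. Small exponents are included for $j\ge2$ because $f$ has no spurious minima, so $p=0$ makes progress from any constant overlap.

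**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\delta,\varepsilon\in(0,1/4)$, $K\ge2$, $L\ge2$, and exponents $\pi_1,\dots,\pi_{L-1}\in(0,1/2]$ and $\pi_L\in[0,1/2]$. There is an admissible activation $\sigma$, independent of $d$, with the following properties.*

*(a) Use the constant learning rate $\eta=d^{-1-\delta}$ and the exponents $\pi_1,\dots,\pi_L$ in this order, each for $\lceil\eta^{-1}\log^2d\rceil$ steps. Let $T$ be the total number of steps. Then $\max_{t\le T}|\rho_t|\ge1-\varepsilon$ with probability $1-o(1)$. If $\pi_L=0$, then also $f(\theta_T)\to0$ in probability.*

*(b) Let $T\le d^K$, let the schedules satisfy Assumption 3, and suppose that $(p_t)_{t\le T}$ does not follow $(\pi_1,\dots,\pi_L)$. Then $\max_{t\le T}|\rho_t|\le\varepsilon$ with probability $1-o(1)$, uniformly over all such schedules.*

The lemmas are proved in Appendix A and the theorem in Appendix B.

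## 4 Comparison with Other Optimizers

Both corollaries are under Assumptions 1–3, with fixed $K\ge2$ and $\varepsilon\in(0,1/4)$.

### 4.1 Switching from AdamP to Projected SGD

**Corollary 2.** *There is an admissible activation on which $p=1/2$ followed by $p=0$, at a constant learning rate, gives final loss $o(1)$ in probability after $O(d^{1+\delta}\log^2d)$ steps. On the same problem, each run with a constant or nondecreasing exponent has $f(\theta_t)\ge(1-\varepsilon^2)\max f$ for all $t\le d^K$, with probability $1-o(1)$.*

*Proof.* Apply Theorem 1 to $(1/2,0)$. A schedule that follows this pair must use an exponent above $1/4$ and later one below $1/4$. ∎

### 4.2 Repeated Halving

**Corollary 3.** *Fix $L\ge2$ and $p_{\min}>0$. There is an admissible activation on which the exponents $1/4,1/8,\dots,2^{-L-1}$, at a constant learning rate, reach $|\rho|\ge1-\varepsilon$ in $O(d^{1+\delta}\log^2d)$ steps. Each run that uses fewer than $L$ distinct exponents, all in $[p_{\min},1/2]$, has $|\rho_t|\le\varepsilon$ for all $t\le d^K$. Both statements hold with probability $1-o(1)$.*

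*Proof.* Apply Theorem 1 with a tolerance below $\min(\varepsilon,p_{\min},2^{-L-2})$. The sets $U_j\cap[p_{\min},1/2]$ are then disjoint. ∎

The case $L=2$ is the change from $1/4$ to $1/8$ at half time that was tested in [1].

## 5 Conclusion

An exponent schedule for PadamP cannot in general be replaced by a fixed exponent and a deterministic small-step learning-rate schedule. On a noiseless normalized neuron the gap can be any power of the dimension. Among exponents bounded away from zero, each further halving solves problems that fewer exponents cannot.

These are worst-case, asymptotic statements. The activations oscillate rapidly, and we give no useful bound on how large $d$ must be. We do not claim that this mechanism explains the image-classification results of [1]. Data-dependent schedules, larger steps, a positive stabilizer and weight decay are not covered.

## Appendix A Proof of Some Lemmas

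### A.1 The Mean Update

For a real sequence $(g_j)_{j\ge0}$, put
$$Q_p(g)=\frac{\sum_ja_jg_j}{(\sum_jb_jg_j^2)^p}.$$
Assumption 1 and the Cauchy–Schwarz inequality give $|Q_p(g)|\le C(\sum_jb_jg_j^2)^{1/2-p}$.

It is convenient to let $\psi$ be random. A *response law* is a conditional law of a bounded variable $\psi$ given $(z,z^*)$. We require that it be invariant under $z^*\mapsto-z^*$ and have no atom at $0$ for almost every $(z,z^*)$. Every admissible activation defines one.

Response laws with a common bound *converge* if
$$\iint\mathbb E[k(\psi,z,z^*)\mid z,z^*]\,dz\,dz^*$$
converges to its value under the limit law for every continuous $k$ with $\sup_\psi|k|$ integrable.

Given $|\rho|<1$ and $|c|\le1$, take independent standard normal variables $z,\zeta,N$. Set $z^*=\rho z+\sqrt{1-\rho^2}\,\zeta$, draw $\psi$ from the response law, and let
$$N'=c\zeta+\sqrt{1-c^2}\,N,\qquad g=\psi N'.$$
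For independent copies $g_j$ of $g$, define
$$F_p(\rho,c)=\mathbb E\,Q_p(g_0,g_1,\dots),\qquad V=\sum_jb_jg_j^2,\qquad V_j=V-b_jg_j^2 .$$
Fix $\bar\rho\in(1/2,1)$ and let $\mathcal B=[0,\frac12]\times[-\bar\rho,\bar\rho]\times[-1,1]$.

**Lemma 4.** *For each response law there is a continuous function $\Psi$ on $\mathcal B$ such that*
$$F_p(\rho,c)=F_0(\rho,c)-p\rho c\sqrt{1-\rho^2}\,\Psi(p,\rho,c).\tag{1}$$
*If response laws converge to a response law, their functions $\Psi$ converge uniformly. For a fixed law, $p\rho\,[\Psi(p,\rho,c)-\Psi(p,\rho,0)]=O(|c|)$ on $\mathcal B$.*

*Proof.* Let $\ell_p(v)=(v^{-p}-1)/p$ and $\ell_0(v)=-\log v$. By independence,
$$F_p-F_0=p\,\mathbb E\,\Xi(g),\qquad \Xi(x)=x\sum_ja_j\,\mathbb E\,\ell_p(b_jx^2+V_j).\tag{2}$$
The function $\Xi$ is odd. It depends on $p$ and on the law of $|g|$.

If $\mathbb P(|g|\le t)\le\vartheta$, then $\mathbb P(V_j\le b_kt^2)\le\vartheta^k$ for all $j,k$. Since $g$ has no atom at $0$, we can take $\vartheta$ arbitrarily small. Hence every negative moment of $V_j$ is bounded uniformly in $j$, and $\Xi$ is smooth.

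Now take a convergent sequence of response laws and points of $\mathcal B$. The laws of $g$ converge weakly and are uniformly sub-Gaussian. The bound on any given negative moment holds uniformly along a tail of the sequence. Thus $\Xi$ and $\Xi'$ converge locally uniformly, with a common polynomial bound.

Averaging $\Xi(g)$ over $N$ gives $c\,\Theta(\psi,\zeta)$, where
$$\Theta(\psi,\zeta)=\psi\int_0^\zeta\mathbb E_N\,\Xi'\big(\psi(ct+\sqrt{1-c^2}N)\big)\,dt$$
is odd in $\zeta$. Let $\phi_s$ be the standard bivariate normal density with correlation $s$, and let $\zeta_s=(z^*-sz)/\sqrt{1-s^2}$. Keep $\Theta$ fixed and consider
$$\iint\mathbb E[\Theta(\psi,\zeta_s)\mid z,z^*]\,\phi_s\,dz\,dz^*.$$
At $s=\rho$, multiplying this by $c$ gives $\mathbb E\,\Xi(g)$. At $s=0$ it vanishes, because the integrand is odd in $z^*$. So (1) holds with
$$\Psi=-\frac1{\sqrt{1-\rho^2}}\iint\mathbb E[\mathcal K\mid z,z^*]\,dz\,dz^*,\qquad \mathcal K=\int_0^1\partial_s\big[\Theta(\psi,\zeta_s)\phi_s\big]_{s=t\rho}\,dt.\tag{3}$$
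Along the sequence above, $\mathcal K$ converges locally uniformly and has a common Gaussian envelope. Therefore $\Psi$ is jointly continuous in the law and in $(p,\rho,c)$. Compactness of $\mathcal B$ gives uniform convergence.

For the last claim, let $|c|\le1/2$. The second derivative of $Q_p$ in $c$ is bounded by $1+V^{-3}$ times a polynomial in $\sum_j(a_j+b_j)(1+\zeta_j^2+N_j^2)$. Its expectation is uniformly bounded. Taylor's formula with integral remainder shows that $F_p$ is linear in $c$ up to $O(c^2)$. Now compare with (1). For $|c|>1/2$, boundedness of $\Psi$ suffices. ∎

Let $\sigma$ be admissible, let $M\ge1$, and let $\Psi$ belong to the response $\psi/M$. Let $D_p(u)$ be the mean of $Q_p$, applied coordinate-wise to independent sample gradients at the fixed unit vector $u$. Define
$$\mathcal V_p(u)=-\langle w-\rho u,D_p(u)\rangle,$$
$$h(p,\rho)=M^{1-2p}\Big[\frac{h_0(\rho)}M+p\rho\,\Psi(p,\rho,0)\Big],$$
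$$\Psi^+(p,\rho)=\Psi(p,\rho,0)+8\rho\max_c|\Psi(p,\rho,c)|.$$
Thus $\mathcal V_p$ is the mean speed of the overlap. The second term of $\Psi^+$ accounts for the possibility that $u$ concentrates on a few coordinates during a long run.

**Lemma 5.** *Let $\|w\|_\infty\le d^{-1/2}\log d$, $\|u\|_\infty<1$ and $|\rho|\le\bar\rho$. Put $n=(w-\rho u)/\sqrt{1-\rho^2}$. Then $\mathcal V_0(u)=(1-\rho^2)h_0(\rho)$, and the following hold uniformly in $p$ and $u$.*

*(i) If $0\le\rho\le1/2$, then for some $\Omega\in(0,4]$,*
$$\mathcal V_p(u)\le\Omega M^{1-2p}\Big[\frac{h_0(\rho)}M+p\rho\big(\Psi^+(p,\rho)+o(1)\big)\Big].$$

*(ii) If $\|u\|_\infty\le d^{-1/4}$, then*
$$\mathcal V_p(u)=(1-\rho^2)h(p,\rho)+o(|\rho|),\qquad D_p(u)_i=-h(p,\rho)(w_i-\rho u_i)+O(d^{-1/4}|n_i|).$$

*Proof.* Put $s_i=\sqrt{1-u_i^2}$ and $c_i=n_i/s_i\in[-1,1]$. With $\zeta=\langle n,x\rangle$, the $i$-th coordinate of $\Pi_ux$ equals $s_i(c_i\zeta+\sqrt{1-c_i^2}N)$, where $N$ is independent of $(z,\zeta)$. Gaussian integration by parts gives $\mathbb E[\psi\zeta]=-\sqrt{1-\rho^2}\,h_0(\rho)$. Since $Q_p$ is homogeneous of degree $1-2p$, (1) yields
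$$D_p(u)_i=-M^{1-2p}s_i^{-2p}(w_i-\rho u_i)\Big[\frac{h_0(\rho)}M+p\rho\,\Psi(p,\rho,c_i)\Big].\tag{4}$$
This gives the formula for $\mathcal V_0$. Part (ii) follows from Lemma 4 and $h_0(\rho)=O(|\rho|)$.

For (i), $\mathcal V_p$ is $(1-\rho^2)M^{1-2p}$ times the sum of the brackets in (4) with weights $n_i^2s_i^{-2p}$. These weights total at least one. We split the coordinates into three groups.

- Those with $|u_i|\le d^{-1/4}$ have $c_i=o(1)$ and total weight at most $1+o(1)$.
- At most $\sqrt d$ coordinates have $d^{-1/4}<|u_i|\le2^{-1/2}$. Since $n_i^2\le\frac83(w_i^2+\rho^2u_i^2)$, their total weight is at most $4\rho^2+o(1)$.
- At most one coordinate has $u_i^2>1/2$. Its weight is at most $n_i^2/s_i\le|n_i|\le2\rho+o(1)$.

The last two groups have total weight at most $4\rho+o(1)$. Hence the weighted average of $\Psi(p,\rho,c_i)$ is at most $\Psi^+(p,\rho)+o(1)$. Take $\Omega$ to be $1-\rho^2$ times the total weight. ∎

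### A.2 Construction of the Activation

Let $Y,Y^*,S$ be independent and uniform on $[-1,1]$. Let $\Xi_p^0$ be the function in (2) for the response $(Y-Y^*)S$, taken independent of $(z,z^*)$. It does not depend on $\rho$ or $c$. Put
$$\mathcal T_p(x)=\mathbb E[N\,\Xi_p^0(xN)]=x\sum_ja_j\,\mathbb E\big[N^2\ell_p(b_jx^2N^2+V_j)\big].$$
Let $\mathcal P$ be the space of polynomials $B(y,s)$ that are odd in $s$ and satisfy $\int_{-1}^1sB(y,s)\,ds=0$ for all $y$. For $B\in\mathcal P$, define
$$A_B(p)=\mathbb E\big[\mathcal T_p((Y-Y^*)S)\,(3Y^{*2}-1)\,B(Y,S)\big].$$

**Lemma 6.** *The functions $A_B$, $B\in\mathcal P$, are dense in $C[0,1/2]$.*

*Proof.* They form a linear space. By the Hahn–Banach theorem, it suffices to show that a finite signed measure $\mu$ annihilating them is zero. Put
$$\mathcal T=\int\mathcal T_p\,d\mu(p),\qquad J(y,s)=\mathbb E\big[(3Y^{*2}-1)\,\mathcal T((y-Y^*)s)\big].$$
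The function $J$ is continuous, odd in $s$ and orthogonal to $\mathcal P$. Its Legendre expansion in $s$ shows that it is linear in $s$.

The polynomial $3y^2-1$ is the second derivative of $(1-y^2)^2/4$. Two integrations by parts therefore give
$$J(1,s)=\frac1{8s^3}\int_0^{2s}x^2(2s-x)^2\,\mathcal T''(x)\,dx,\qquad0<s\le1.$$
The right side is $O(s^2)$ as $s\to0$ and is linear in $s$, so it vanishes. Differentiating the integral three times gives $\mathcal T''=0$ on $(0,2)$. As $\mathcal T(0)=0$, the ratio $\mathcal T(x)/x$ is constant there. Differentiating this ratio in $X=x^2$ gives
$$\sum_ja_jb_j\,\mathbb E\Big[N^4\int(b_jXN^2+V_j)^{-p-1}\,d\mu(p)\Big]=0,\qquad0<X<4.\tag{5}$$

Set
$$G(\lambda)=\int\frac{\lambda^p}{\Gamma(p+1)}\,d\mu(p),\qquad\Phi(\lambda)=\mathbb Ee^{-\lambda V},\qquad\Lambda(\lambda)=\mathbb Ee^{-\lambda g^2}.$$
We have the three identities
$$\int v^{-p-1}d\mu(p)=\int_0^\infty e^{-\lambda v}G(\lambda)\,d\lambda,\qquad \mathbb Ee^{-\lambda V_j}=\frac{\Phi(\lambda)}{\Lambda(b_j\lambda)},\qquad\mathbb E[N^4e^{-tN^2}]=3(1+2t)^{-5/2}.$$
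After rescaling $\lambda$ in each summand, (5) becomes
$$\int_0^\infty(1+2\lambda X)^{-5/2}\,\frac{W(\lambda)}{\Lambda(\lambda)}\,d\lambda=0,\qquad W(\lambda)=\sum_ja_j\,(G\Phi)(\lambda/b_j).\tag{6}$$
The negative moments of $V_j$ justify the interchanges and show that $W/\Lambda$ is integrable. By analyticity, (6) holds for all $X>0$.

Let $\widehat W$ be the Laplace transform of $W/\Lambda$. Writing the kernel of (6) as a Gamma integral gives
$$\int_0^\infty t^{3/2}\,\widehat W(t)\,e^{-t/(2X)}\,dt=0\qquad\text{for all }X>0.$$
Uniqueness of Laplace transforms, used twice, gives $W=0$ almost everywhere. The weights are geometric, so
$$a_0\,(G\Phi)(\lambda/b_0)=W(\lambda)-\beta_1W(\lambda/\beta_2)=0$$
almost everywhere. Since $\Phi>0$, we get $G\equiv0$. Differentiating $G(e^t)$ at $t=0$ shows that every moment of $d\mu(p)/\Gamma(p+1)$ vanishes. Hence $\mu=0$. ∎

Now take $\bar\rho=1-\varepsilon$. For a small $\nu>0$, define
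$$\chi_j=\nu^{2(L-j)+1},\qquad I_j=[\nu\chi_j,\chi_j/\nu],\qquad J_j=[\chi_j,2\chi_j].$$
Replace the left endpoints of $I_1$ and $J_1$ by $0$, and the right endpoint of $I_L$ by $\bar\rho$. The intervals $I_j$ are consecutive and cover $[0,\bar\rho]$. The intervals $J_j$ are the gates.

**Lemma 7.** *For every integer $K'\ge1$ there are $\nu\in(0,\varepsilon/2)$, $M\ge1$ and an admissible $\sigma$ such that:*

*(i) $\sigma_k=0$ for $1\le k\le K'$;*

*(ii) $\Psi(\pi_j,\rho,0)>0$ for all $j$ and $\rho\in I_j$;*

*(iii) $\Psi^+(p,\rho)<0$ for $\rho\in J_1$ and $p\notin U_1$;*

*(iv) $h_0(\rho)/M+p\rho\,\Psi^+(p,\rho)<0$ for $j\ge2$, $\rho\in J_j$ and $p\notin U_j$.*

*Proof.* **Step 1: a model for $\Psi$.** By Lemma 6, choose $B_j\in\mathcal P$ such that $A_{B_j}\ge-2$ everywhere, $A_{B_j}(\pi_j)\ge4L$, and $A_{B_j}(p)\le-1$ whenever $|p-\pi_j|\ge\varepsilon$. Define
$$\mathcal A_j(p,\rho,c)=\frac{e^{(1-\rho^2)/2}}{c\sqrt{1-\rho^2}}\,\mathbb E\Big[\Xi_p^0\big((Y-Y^*)SN'\big)(3Y^{*2}-1)B_j(Y,S)\sin\big(\sqrt{1-\rho^2}\,\zeta\big)\Big].$$
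Given $N'$, the sine has conditional mean $e^{-(1-\rho^2)(1-c^2)/2}\sin(c\sqrt{1-\rho^2}N')$. So $\mathcal A_j$ extends continuously to $\mathcal B$, with $\mathcal A_j(p,\rho,0)=A_{B_j}(p)$.

Define monomials $P_j(\rho)=C_j\rho^{2j-2}$ by $P_1=1$ and $P_{j+1}=(\nu\rho/\chi_j)^2P_j$. Set
$$\Psi_*(p,\rho,c)=e^{\rho^2/4-1/2}\sum_{j=1}^LP_j(\rho)\,\mathcal A_j(p,\rho,c).$$
On $I_j$ the monomial $P_j$ is the largest, so $\Psi_*(\pi_j,\rho,0)>0$. On $J_j$ every other monomial is at most $4\nu^2P_j$, and $\rho\le2\nu$. The functions $\mathcal A_j$ are bounded independently of $\nu$. Thus, for $\rho\in J_j$ and $p\notin U_j$,
$$\Psi_*^+(p,\rho)\le e^{\rho^2/4-1/2}P_j(\rho)\,(-1+O(\nu)).$$
Fix $\nu$ so small that this is negative. These strict inequalities hold on compact sets, so they survive small uniform perturbations of $\Psi_*$.

**Step 2: a random response.** Let $o_j(z)$ be the multiple of $e^{z^2/2}\frac{d^{2j-1}}{dz^{2j-1}}e^{-z^2}$ for which
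$$\mathbb E[o_j(z)\sin\rho z]=\rho^{2j-1}e^{-\rho^2/4}.$$
It is odd, bounded and Lipschitz. Put $B(z,y,s)=c_*\sum_jC_j\,o_j(z)B_j(y,s)$, with $c_*>0$ so small that $|B|\le1/2$ for $|y|,|s|\le1$.

For $0\le\tau\le1/4$, define a response $(\tilde Y-\tilde Y^*)\tilde S$ as follows. Given $(z,z^*)$, the triple $(\tilde Y,\tilde S,\tilde Y^*)$ has density
$$\frac{1+\tau\cos z\,(3y^2-1)}2\cdot\frac{1+B(z,y,s)}2\cdot\frac{1+\tau\cos z^*\,(3y^{*2}-1)}2\tag{7}$$
on $[-1,1]^3$. Note that $\mathbb E[\tilde Y\mid z]=0$ and $\mathbb E[\tilde S\mid z,\tilde Y]=0$. Let $\Psi_\tau$ be the function given by Lemma 4. We claim that $\Psi_\tau/\tau\to c_*\Psi_*$ uniformly as $\tau\to0$.

Since $\Theta$ is odd in $\zeta$, we have $\int\mathcal K\,dz^*=0$ for fixed $(\psi,z)$. Hence only the term containing $\tau\cos z^*$ in the last factor of (7) contributes to (3). At $\tau=0$ the law of $|g|$ does not depend on $B$, because $B$ is odd in $s$. So $\Xi\to\Xi_p^0$ as $\tau\to0$. By the proof of Lemma 4, $\Psi_\tau/\tau$ converges uniformly to a continuous function. Its product with $\rho c\sqrt{1-\rho^2}$ is
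$$-\mathbb E\big[\Xi_p^0((Y-Y^*)SN')\,(3Y^{*2}-1)\,B(z,Y,S)\cos z^*\big].$$
As $B$ is odd in $z$, we may replace $\cos z^*$ by $-\sin(\rho z)\sin(\sqrt{1-\rho^2}\,\zeta)$. The expectation over $z$ factors out, and the claim follows. Fix $\tau>0$ so small that $\Psi_\tau$ has the strict sign properties of Step 1.

**Step 3: realization by an activation.** Let $\mathsf Y(z,t)$ be the quantile of $\tilde Y$ given $z$, at level $2\operatorname{dist}(t,\mathbb Z)$. Let $\mathsf S(z,y,t)$ be the quantile of $\tilde S$ given $(z,y)$, at level $t\bmod1$. The conditional densities are bounded below, so these quantiles are Lipschitz in the parameters and in the level. Since $\tilde S$ has conditional mean zero,
$$\mathsf Z(z,y,t)=\int_0^t\mathsf S(z,y,t')\,dt'$$
is periodic in $t$, bounded and Lipschitz.

For large $\omega$, define an even function by
$$\sigma_\omega(z)=\mathsf Y(z,\omega z)+\omega^{-1}\mathsf Z\big(z,\mathsf Y(z,\omega z),\omega^3z\big),\qquad z\ge0.$$
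For almost every $z>0$,
$$\omega^{-2}\sigma_\omega'(z)=\mathsf S\big(z,\mathsf Y(z,\omega z),\omega^3z\big)+O(1/\omega).$$
By the Riemann–Lebesgue lemma, $(\omega z,\omega^3z)\bmod1$ becomes uniform and independent of $z$ under any density for $z$. Thus the limiting law of $(\sigma_\omega,\omega^{-2}\sigma_\omega')$ given $z>0$ is that of $(\tilde Y,\tilde S)$. The same holds for $z<0$, because $B$ is odd in both $z$ and $s$. Testing against products shows that the limits at $z$ and at $z^*$ are conditionally independent. Hence, with $M=\omega^2$, the responses $\psi/M$ converge to the law of Step 2.

Convolve $\sigma_\omega$ with a Gaussian so narrow that the changes in $\sigma_\omega$ and $\sigma_\omega'$ tend to zero in Gaussian measure. Each fixed Hermite coefficient of the result tends to zero, because $\mathbb E[\tilde Y\mid z]=0$. The odd coefficients vanish by symmetry. The matrix
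$$\mathbb E[\cos(kz)\,\mathrm{He}_{2l}(z)]=(-1)^lk^{2l}e^{-k^2/2},\qquad1\le k,l\le K',$$
is a rescaled Vandermonde matrix, so it is invertible. We therefore obtain (i) by subtracting a combination of $\cos z,\dots,\cos K'z$ whose coefficients tend to zero.

For large $\omega$ the resulting $\sigma$ is admissible and bounded by $2$. Neither correction changes the limit of $\psi/M$. Lemma 4 gives $\Psi\to\Psi_\tau$ uniformly, which proves (ii) and (iii) for large $\omega$. In (iv) we have $p\rho\ge\varepsilon\chi_j$ and $h_0(\rho)/M\le4/\omega^2$, so (iv) also holds for large $\omega$. ∎

### A.3 Averaging over Polynomial Horizons

Fix an admissible $\sigma$ and any $\bar\rho\in(1/2,1)$. Let Assumptions 1–3 hold, with $T\le d^K$. Put
$$H=\lceil\log^2d\rceil,\qquad R=d^{\delta/C_0}.$$
We write $X\lesssim X'$, or $X=O_R(X')$, if $|X|\le R^CX'$ for large $d$ with an absolute exponent $C$. The absolute constant $C_0$ is chosen much larger than all exponents of $R$ that occur below. In particular, it does not depend on $\sigma$.

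A quantity is *negligible* if it is smaller than every power of $1/d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take unions over polynomially many such events without comment.

Define
$$G_t=r_tg_t,\qquad q_t=r_t^{1-2p_t}\frac{\hat m_t}{\hat v_t^{\,p_t}},\qquad\gamma_t=\eta_tr_t^{2p_t-2},\qquad\alpha_t=\sqrt d\,\gamma_t,\qquad\bar\alpha_t=\max_{t-2H\le l\le t}\alpha_l .$$
The algorithm becomes
$$u_{t+1}=\frac{r_t}{r_{t+1}}\big(u_t-\gamma_t\Pi_{u_t}q_t\big),\qquad\frac{r_{t+1}^2}{r_t^2}=1+\gamma_t^2\|\Pi_{u_t}q_t\|^2.\tag{8}$$
In particular, $r_t\ge1$ and $\alpha_t\le d^{-\delta}$. Call a time $t>3H$ *regular* if $|\rho_{t-H}|\le\bar\rho$ and $1-u_{t-H,i}^2\ge R^{-4}$ for all $i$.

**Lemma 8.** *The following hold w.o.p.*

*(i) For all $t\le T$: $\|q_t\|_\infty\lesssim1$, $\|u_{t+1}-u_t\|\lesssim\alpha_t$ and $r_{t+1}/r_t-1\lesssim\alpha_t^2$.*

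*(ii) For regular $t$ and $t-H\le l\le t$: $\langle w,q_l\rangle\lesssim1$, $\langle u_{l-H},q_l\rangle\lesssim1$ and $\langle q_l,q_t\rangle\ge-R^C\sqrt d$.*

*(iii) $\sum_{t\ \mathrm{regular}}\bar\alpha_t^2\lesssim1$.*

*Proof.* (i) W.o.p. all $|x_{t,i}|$, $|z_t|$ and $|z_t^*|$ are at most $\log d$, so $|G_{t,i}|\le C\log d$. Suppose that $r_{l+1}^2/r_l^2\le1+d^{-\delta}$ for all $l<t$. Summing a geometric series gives $r_t^2\hat v_{t,i}\le C\log^2d$. Assumption 1 gives $|\hat m_{t,i}|\le C\hat v_{t,i}^{1/2}$. Hence $|q_{t,i}|\le C\log d$, and (8) closes the induction.

(ii) We first show that the denominators are not too small. Condition on a past with $|\rho_l|\le(1+\bar\rho)/2$. Each of the events
$$|\psi_l|<1/R,\qquad |G_{l,i}|<R^{-1}(1-u_{l,i}^2)^{1/2}\tag{9}$$
then has probability $o(1)$, uniformly in that past. So w.o.p. neither occurs at $\lceil\log R/\log(1/\beta_1)\rceil$ consecutive such times. For lags $j$ below this number, $\beta_1^j\ge1/R$ and $\beta_2^j\ge R^{-2}$. By (i), $u$ moves by $O_R(d^{-\delta})$ in $3H$ steps. Therefore $r_l^2v_{l,i}\ge2R^{-9}$ whenever $t$ is regular and $t-H\le l\le t$.

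Let $[\cdot]$ denote clipping to $[-R,R]$, and set
$$\tilde Q_p(g)=\frac{\sum_{j<H}a_j[g_j]}{\max\{\sum_{j<H}b_j[g_j]^2,\;R^{-9}\}^p}.$$
This function is odd, and its supremum and Lipschitz constant are $\lesssim1$. The bias corrections and the lags $j\ge H$ are negligible. Thus, up to a negligible error,
$$q_l=\tilde Q_{p_l}\big((r_lG_{l-j}/r_{l-j})_{j<H}\big).\tag{10}$$

For deterministic $\lambda\in[-R,R]^H$, put $X_l(\lambda)=\tilde Q_{p_l}((\lambda_jx_{l-j})_{j<H})$. Its coordinates are independent, symmetric and $\lesssim1$, and it is independent of $u_{l-H}$.

Suppose that $\lambda$ and $\lambda'$ give multipliers of the same sign to each sample shared by $X_l(\lambda)$ and $X_t(\lambda')$. Then
$$\mathbb E[X_l(\lambda)_i\,X_t(\lambda')_i]\ge0 .$$
To see this, condition on the absolute values of the sample coordinates. The denominators become fixed, the cross terms in the product of the numerators have mean zero, and the diagonal terms are nonnegative.

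Hoeffding's inequality now gives the three bounds in (ii) for $X_l(\lambda)$ and $X_t(\lambda')$, with failure probability $O(e^{-R})$. A net of mesh $d^{-2}$ in the allowed multipliers has $e^{O(H\log d)}$ points. So w.o.p. the bounds hold for all allowed multipliers at once. Take $\lambda_j=\psi_{l-j}r_l/r_{l-j}$, and likewise for $t$. These satisfy the sign condition. Since $G_s=\psi_s(x_s-z_su_s)$, (10) gives $\|q_l-X_l(\lambda)\|\lesssim1$. This proves (ii).

(iii) Let $t$ be regular and $t-2H\le l\le t$. Put $\tilde m=r_l\hat m_l$. W.o.p. the $d\times H$ matrix of the last $H$ samples has least singular value at least $\sqrt d/2$. By the discussion of (9), some coefficient $a_j|\psi_{l-j}|$ is at least $(1-\beta_1)R^{-2}$. Hence $\|\tilde m\|\ge\sqrt d\,R^{-3}$, and
$$\langle q_l,\tilde m\rangle\ge\frac{\|\tilde m\|^2}{C\log d}\ge dR^{-7}.$$
Each $G_s$ is orthogonal to $u_s$, so $\langle u_l,\tilde m\rangle\lesssim d^{1/2-\delta}$. Also $\|q_l\|,\|\tilde m\|\le R\sqrt d$. It follows that $\langle\Pi_{u_l}q_l,\tilde m\rangle\ge dR^{-8}$, and so $\|\Pi_{u_l}q_l\|\ge\sqrt d\,R^{-9}$.

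By (8), $\alpha_l^2\lesssim\log(r_{l+1}^2/r_l^2)$. On the other hand, for every $s$,
$$r_{s+1}^2=r_s^2+\eta_s^2r_s^{4p_s-2}\|\Pi_{u_s}q_s\|^2\le r_s^2+1.$$
So the logarithms sum to at most $\log(T+1)$. Each $l$ belongs to at most $2H+1$ windows, which proves (iii). ∎

**Lemma 9.** *Put $A=\min\{1,d\sum_{t\le T}\eta_t^2\}+1/d$ and $\alpha_{\max}=\sqrt d\max_t\eta_t$. W.o.p. there are numbers $0\le\kappa_l\lesssim\bar\alpha_l^2$ with the following property. If $e$ is $w$ or a coordinate vector, and all times in $[s,t)$ are regular, then*
$$\langle e,u_t-u_s\rangle=-\sum_{l=s}^{t-1}\Big[\gamma_l\big\langle\Pi_{u_{l-H}}e,\,D_{p_l}(u_{l-H})\big\rangle+\kappa_l\langle e,u_l\rangle\Big]+O_R\big(\sqrt{A/d}+A\alpha_{\max}\big).\tag{11}$$

*Proof.* Fix a regular time $t$ and write $u^\circ=u_{t-H}$.

**Step 1: the second-order term is a contraction.** Iterating (8) gives
$$u_t=(1+O_R(\bar\alpha_t))\,u^\circ-\sum_{l=t-H}^{t-1}\mu_lq_l,\qquad0\le\mu_l\le2\gamma_l .$$
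By Lemma 8(ii),
$$\langle u_t,q_t\rangle=\langle u^\circ,q_t\rangle-y_t+O_R(\bar\alpha_t)\qquad\text{with }0\le y_t\lesssim\sqrt d\,\bar\alpha_t .$$
Put $\kappa_t=1-(1-\gamma_ty_t)r_t/r_{t+1}$. Then $0\le\kappa_t\lesssim\bar\alpha_t^2$, and (8) gives
$$\langle e,u_{t+1}\rangle=(1-\kappa_t)\langle e,u_t\rangle-\gamma_t\langle\Pi_{u^\circ}e,q_t\rangle+O_R(\gamma_t\bar\alpha_t).\tag{12}$$

**Step 2: freezing the weights.** For $t-H\le l\le t$, Lemma 8 gives $\langle u_l,q_l\rangle\lesssim1+\sqrt d\,\bar\alpha_t$. Together with $\langle w,q_l\rangle\lesssim1$ and (8), this yields
$$\rho_l-\rho_{t-H}\lesssim d^{-1/2}\bar\alpha_t+\bar\alpha_t^2.\tag{13}$$

Let $n_l$ and $n^\circ$ be the vectors $n$ of Lemma 5 at $u_l$ and $u^\circ$. For $t-H<l\le t$, choose a product $O_l$ of two plane rotations such that
$$O_lu_l=u^\circ,\qquad O_ln_l=n^\circ,\qquad\|O_l-I\|_F\le C\|u_l-u^\circ\|.$$
On the negligible event $\|u_l-u^\circ\|>d^{-\delta/2}$, take $O_l=I$ instead.

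Each $O_l$ is determined before $x_l$ is drawn. Given the history $\mathcal F_{t-H}$ through step $t-H$, the vectors $O_lx_l$ are therefore independent and standard Gaussian. Let $G_l^\circ$ be the gradient at $u^\circ$ on the sample $O_lx_l$, and put $q_t^\circ=\tilde Q_{p_t}((G_{t-j}^\circ)_{j<H})$.

The rotation preserves $z$ and $\zeta$ exactly, so $\psi$ changes by $O_R(|\rho_l-\rho_{t-H}|)$. W.o.p. $\|(O_l-I)x_l\|\lesssim\bar\alpha_t$, and $r_t/r_l-1\lesssim\bar\alpha_t^2$. By (10), (13) and the Lipschitz bound on $\tilde Q$,
$$\|q_t-q_t^\circ\|\lesssim\bar\alpha_t+\sqrt d\,\bar\alpha_t^2.\tag{14}$$

The proof of Lemma 8(ii) applies to the frozen samples, conditionally on $\mathcal F_{t-H}$. It shows that $\langle\Pi_{u^\circ}e,q_t^\circ\rangle\lesssim1$ w.o.p. It also shows that $\tilde Q$ and $Q$ differ negligibly on frozen gradients w.o.p. Both have polynomially bounded second moments. Hence $\mathbb E[q_t^\circ\mid\mathcal F_{t-H}]$ equals $D_{p_t}(u^\circ)$ up to a negligible error.

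**Step 3: summation.** By Lemma 8(iii) and $\gamma_t\le\eta_t$, we have $\sum_{t\ \mathrm{regular}}\bar\alpha_t^2\lesssim A$. The errors from (12), and those from (14) multiplied by $\gamma_t$, thus sum to $O_R(Ad^{-1/2}+A\alpha_{\max})$.

It remains to bound the partial sums of
$$\mathbf 1_{\{t\text{ regular}\}}\,\gamma_t\,\big\langle\Pi_{u^\circ}e,\ q_t^\circ-\mathbb E[q_t^\circ\mid\mathcal F_{t-H}]\big\rangle .$$
Replace $\gamma_t$ by $\gamma_t^\circ=\eta_tr_{t-H}^{2p_t-2}=\gamma_t(1+O_R(\bar\alpha_t^2))$. The cost is within the preceding bound. Truncate $\langle\Pi_{u^\circ}e,q_t^\circ\rangle$ at $R^C$ and recenter it, which has negligible effect w.o.p.

Both $\gamma_t^\circ$ and the regularity of $t$ are $\mathcal F_{t-H}$-measurable. So within each residue class modulo $H$, the terms are martingale differences with predictable bounds $O_R(\gamma_t^\circ)$. Stop before the sum of $(\gamma_t^\circ)^2$ over regular times exceeds $R^CA/d$. W.o.p. this stopping never occurs. The maximal Azuma inequality bounds all partial sums by $O_R(\sqrt{A/d})$ w.o.p. Since $A\le2$, this proves (11). ∎

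## Appendix B Proof of Theorem 1

Decreasing $\varepsilon$ strengthens both assertions, so we may assume that $\varepsilon$ is smaller than every positive $\pi_j$. Take $\sigma$ from Lemma 7 with $K'\ge(K+1)C_0/\delta$. Then $h_0(\rho)=O(|\rho|^{K'})$ near zero. Since $\sigma$ is even, replacing $w$ by $-w$ does not change the algorithm. It therefore suffices to treat positive overlaps.

**Proof of (b).** Put $t_0=1$. Let $t_j$ be the first time in $[t_{j-1},T]$ with $p_t\in U_j$, or $T+1$ if there is none. By hypothesis, $t_L=T+1$.

Put $\chi_1'=1/R$ and $\chi_j'=\chi_j$ for $j\ge2$. Work on the events of Lemmas 8 and 9 and on the event $|\rho_1|\le d^{-1/2}\log d$. We prove by induction on $j$ that
$$|\rho_t|\le2\chi_j'\qquad\text{for all }t\le t_j.\tag{15}$$

The initialization or the induction hypothesis gives $|\rho_{t_{j-1}}|<\chi_j'$. Suppose that $\rho$ first exceeds $\frac74\chi_j'$ at a time $t\in(t_{j-1},t_j]$. Let $s$ be the last earlier time with $\rho_s\le\frac54\chi_j'$.

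In $3H$ steps the overlap moves by $O_R(d^{-\delta})=o(1/R)$. Hence $s>3H$, and $\rho_{l-H}\in[\chi_j',2\chi_j']\subset J_j$ for all $l\in[s,t)$. Every unit vector $u$ satisfies
$$\sqrt{1-u_i^2}\ge|\rho|-|w_i|,\tag{16}$$
so all these times are regular. Also $p_l\notin U_j$ at these times.

For $j\ge2$, Lemma 5(i) and Lemma 7(iv) give $\mathcal V_{p_l}(u_{l-H})\le0$ for large $d$. For $j=1$, Lemma 5(i) and Lemma 7(iii) give
$$\mathcal V_{p_l}(u_{l-H})\le4h_0(2/R)=O(R^{-K'})=O(d^{-K-1}).$$
Both bounds are uniform in $p_l$, because the strict inequalities of Lemma 7 hold on compact sets.

Apply (11) with $e=w$ and discard the nonpositive terms $-\kappa_l\rho_l$. We obtain
$$\tfrac12\chi_j'\le\rho_t-\rho_s\le O(1/d)+O_R(d^{-\delta})=o(1/R),$$
a contradiction. This proves (15). Since $2\chi_L=2\nu<\varepsilon$, part (b) follows.

**Proof of (a).** Here $\eta T=O(\log^2d)$, $A\lesssim d^{-\delta}$ and $\alpha_{\max}=d^{-1/2-\delta}$. By Lemmas 8 and 9, $\gamma_t=\eta(1+o(1))$ and $\kappa_t\le\gamma_td^{-\delta/2}$. The remainder in (11) and the motion of $u$ during $3H$ steps are both at most
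$$\mathcal E=d^{-1/2-\delta/4}.$$
With probability $1-o(1)$ we have $\|u_1\|_\infty\le d^{-1/2}\log d$ and $|\rho_1|\ge d^{-1/2}/\log d$. Assume $\rho_1>0$. Steps 1 and 2 concern the run up to the first time that $|\rho|>\bar\rho=1-\varepsilon$.

*Step 1: the weights stay delocalized.* While $\|u\|_\infty\le d^{-1/4}$, all times after $3H$ are regular. The numbers $h_l=h(p_l,\rho_{l-H})$ are bounded. Lemma 5(ii) and (11) give
$$\rho_t=\rho_s+\sum_{l=s}^{t-1}\gamma_l\big[h_l(1-\rho_l^2)+O(d^{-\delta/2})\big]+O(\mathcal E),$$
$$u_{t,i}=u_{s,i}+\sum_{l=s}^{t-1}\gamma_l\Big[-\big(h_l\rho_l+O(d^{-\delta/2})\big)u_{l,i}+O(d^{-1/2}\log d)\Big]+O(\mathcal E).$$
Removing the $O(\mathcal E)$ term from the first relation defines a sequence that is within $O(\mathcal E)$ of $\rho_t$ and has increments $O(\eta)$. Taylor's formula for $-\frac12\log(1-\rho^2)$ along that sequence gives
$$\sum_{l=s}^{t-1}\gamma_lh_l\rho_l=\frac12\log\frac{1-\rho_s^2}{1-\rho_t^2}+o(1)=O(1),$$
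uniformly in $s<t$. Hence the products of the factors $1-\gamma_l(h_l\rho_l+O(d^{-\delta/2}))$ over time intervals are bounded.

Remove the $O(\mathcal E)$ term from the second relation in the same way and solve the resulting linear recursion. This gives $\|u_t\|_\infty=O(d^{-1/2}\log^3d)$. So the bound $d^{-1/4}$ is never reached.

*Step 2: phase $j$ crosses $I_j$.* By Lemma 7(ii) and positivity of $h_0$ on $(0,1)$, there is $c>0$ such that $h(\pi_j,\rho)\ge c\rho$ on a neighborhood of $I_j$ in $[0,\bar\rho]$.

Consider a stretch of phase $j$, after time $3H$, during which $\rho$ stays in a slightly smaller neighborhood and above $d^{-1/2}/(2\log d)$. On this stretch $\rho_{l-H}=(1+o(1))\rho_l$. Lemma 5(ii) and (11) give, for some $c'>0$,
$$\rho_t-\rho_s\ge c'\eta\sum_{l=s}^{t-1}\rho_l-\mathcal E.\tag{17}$$
Thus $\rho$ cannot fall by more than $2\mathcal E$ inside this neighborhood. It doubles within $O(1/\eta)$ steps unless it leaves on the right.

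Only $O(\log d)$ doublings are needed, and each phase has at least $\eta^{-1}\log^2d$ steps. By induction, phase $j<L$ ends with $\rho$ at least the right endpoint of $I_j$, which is the left endpoint of $I_{j+1}$. In phase $L$, (17) forces $\rho$ to exceed $1-\varepsilon$, if this has not happened already. This proves the first assertion.

*Step 3: the case $\pi_L=0$.* The first $L-1$ phases never use an exponent in $U_L$. By part (b), the overlap stays below $\bar\rho$ during them. Step 2 then shows that the last phase starts with $\rho\ge\nu^2$.

Fix any $\rho'<1$ and apply Lemma 9 with $\bar\rho$ replaced by a number in $(\max\{\rho',1/2\},1)$. For $p=0$ we have $\mathcal V_0(u)=(1-\rho^2)h_0(\rho)$ without any delocalization condition, and (16) gives regularity. So (17) holds on a neighborhood of $[\nu^2,\rho']$. The argument of Step 2 gives $\rho_T\ge\rho'$ with probability $1-o(1)$.

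Since $\rho'$ was arbitrary, $|\rho_T|\to1$ in probability, and therefore $f(\theta_T)\to0$ in probability. ∎
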